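# Digital Clocks, Determinacy and Equilibria for Almost All Concurrent Probabilistic Real-Time Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic timed games model systems that must meet deadlines in the presence of chance and an opponent. Their analysis faces three obstacles: concurrent games need not have a value, optimal prices cannot in general be approximated, and the reduction to digital clocks can give the wrong answer. We show that these phenomena are exceptional for two-player games in which delays are bounded and ties between delays are resolved by priority. The dense-time upper and lower values of every such game lie, up to $O(1/N)$, between the values of two digital games with time step $1/N$ whose guards have been moved by $O(1/N)$. The error does not grow with the length of play. This covers the probability of any Borel untimed property, expected non-negative prices, and weighted timed games with prices of both signs, and it allows stopwatches. Hence, for almost every choice of guard constants, the game is determined and its value is the limit of its digital values. For diagonal-free games we obtain an algorithm that approximates finite values of the standard reachability and price objectives for almost all constants. Finally, suppose that there are no joint moves and that the players may always pass. Then, for any bounded objectives that are Lipschitz in the time spent in each location, almost every two-player game has $\varepsilon$-Nash equilibria for all $\varepsilon>0$. With three players, this fails on an open set of constants.

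## 1 Introduction

Many computerised systems must cope with time, chance and an opponent at once. A protocol runs over lossy links while an attacker chooses when to interfere. A scheduler faces random faults and task durations that it does not control. Probabilistic timed games describe such situations by combining real-valued clocks, probabilistic transitions and competing players.

One of the most practical techniques for the one-player case is *digital clocks* [14, 17], which restricts delays to integers and solves the resulting finite model. Kwiatkowska, Norman and Parker [15] proposed using it for turn-based probabilistic timed games (TPTGs). They asked for a determined class of *concurrent* games that could be analysed through finite stochastic games, and for a treatment of players with distinct objectives. They also noted that stopwatch properties are beyond the technique.

There are three obstacles to this programme. Concurrent timed games are not determined, even with closed constraints [9]. The value of a turn-based game with integer prices cannot be approximated by any algorithm [11]. Moreover, the exact correspondence between dense and digital time stated in [15] does not hold (Example 1).

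In this paper, we show that these obstacles depend on exceptional choices of the constants in the guards. We consider two-player concurrent games with bounded delays, in which ties between delays are resolved by priority. Variables may be clocks or stopwatches, or have other constant rates. For a game $\mathsf P$, let $\mathsf P_\delta$ be obtained by relaxing each inequality of player 1 by $\delta$ and tightening each inequality of player 2 by $\delta$. Let $\underline V(\delta)$ and $\overline V(\delta)$ be its dense-time lower and upper values, and $D_N(\delta)$ its value when delays are multiples of $1/N$. For probabilities, expected non-negative prices and the other objectives of Definition 4, we prove that

$$D_N(\delta-\kappa/N)-\omega/N\;\le\;\underline V(\delta)\;\le\;\overline V(\delta)\;\le\;D_N(\delta+\kappa/N)+\omega/N .$$

For ordinary clocks and guards, $\kappa$ is the number of locations and $\omega$ is this number times the largest absolute price rate. No time bound, stopping condition or non-Zeno condition is needed. From these bounds (Theorem 1) we obtain the following.

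- For all but countably many $\delta$, the game $\mathsf P_\delta$ is determined and its digital values converge to its value. The same holds for Lebesgue-almost every vector of guard constants (Theorem 2). When the digital games are finite, this yields an approximation algorithm (Corollary 1).
- If there are no joint moves, the maximiser's inequalities are strict and the minimiser's are non-strict, then the game is determined for *all* constants, for reachability probability and expected price (Theorem 3).
- If there are no joint moves and the players may always pass, then almost every two-player game with distinct bounded Lipschitz objectives has deterministic $\varepsilon$-Nash equilibria (Theorem 4). This is false for three players (Proposition 5).

The main idea is to round the *total time spent in each location*, rather than the time at which each event occurs. Rounding errors in clocks, stopwatches and prices then never accumulate. By rounding down where one player has priority and up elsewhere, we also preserve the winner of every race.

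"Almost every" refers to constants that vary independently. A particular model with integer constants may be exceptional, especially if it has equality guards. Theorem 1 still applies to such a model, but its two bounds need not meet.

**Related Work.** Games in which the shorter of two proposed delays is executed were studied in [1] and, with probabilities, in [9]. The latter shows that the upper and lower values for expected time are decidable but can differ. For weighted timed games, the value problem is undecidable with three clocks [5] and even with two [12], and approximation is impossible in general [11]. Approximation algorithms are known for almost-divergent games [5, 7] and for time-bounded games [25]. These results concern turn-based games without probabilities. We need neither restriction on the prices or the horizon, but we exclude a null set of constants. Reachability with stopwatches is undecidable [13].

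Perturbed timed automata were studied by Puri [23]. The principle that insensitivity to perturbation restores decidability appears in [10, 3], where noise is added to the dynamics. Here the dynamics and prices are exact, and only the guards move. Rounding partial sums is a classical device, known in optimal control as sum-up rounding [24]. Our transfer of strategies by conditioning follows [17, 15].

Equilibria have been studied for finite concurrent stochastic games [16] and non-probabilistic timed games [4]. Laraki, Solan and Vieille [18] showed that one-shot games of timing with continuous payoffs have $\varepsilon$-equilibria for two players, but not always for three. Our games have infinitely many rounds, and guards make their payoffs discontinuous.

## 2 Background

We first recall two results on discrete games. For a set $S$, let $\mathit{Dist}(S)$ be the set of probability distributions on $S$ with countable support.

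A *finitely branching stochastic game* is played by two players on a tree. At each node, they simultaneously choose actions from finite sets, and chance then selects one of finitely many outcomes. The next node records both actions and the outcome. The game is *turn-based* if at most one player has a choice at each node.

**Strategies and values.** A strategy assigns a distribution over available actions to every node. It is *deterministic* if these are all point distributions. A profile $\sigma=(\sigma_1,\sigma_2)$ induces a measure $\mathit{Prob}^\sigma$ on infinite paths. An *objective* is a Borel function $f$ on infinite paths, with expectation $\mathbb E^\sigma(f)$. When player 1 maximises $f$ and player 2 minimises it, the *lower* and *upper values* are

$$\sup_{\sigma_1}\inf_{\sigma_2}\mathbb E^{\sigma_1,\sigma_2}(f)\qquad\text{and}\qquad\inf_{\sigma_2}\sup_{\sigma_1}\mathbb E^{\sigma_1,\sigma_2}(f).$$

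The game is *determined* if they coincide. When each player $i$ maximises its own objective $f_i$, a profile is an *$\varepsilon$-Nash equilibrium* if no player can gain more than $\varepsilon$ by changing strategy alone.

**Proposition 1 ([20, 19]).** *A finitely branching stochastic game with a bounded objective is determined. If it is turn-based, both players have deterministic $\varepsilon$-optimal strategies for every $\varepsilon>0$.*

**Proposition 2 (Mertens and Neyman, see [22]).** *A finitely branching turn-based stochastic game with bounded objectives has a deterministic $\varepsilon$-Nash equilibrium for every $\varepsilon>0$.*

Proposition 2 is often stated without chance moves, so we include a proof in Appendix A.

## 3 Concurrent Probabilistic Timed Games

We now define concurrent probabilistic timed games (CPTGs).

**Variables and guards.** Let $\mathcal X$ be a finite set of variables. A *valuation* is a vector $v\in\mathbb R^{\mathcal X}$, and $v[X{:=}0]$ is obtained from $v$ by setting the variables in $X$ to zero. An *atom* has the form $\lambda\cdot v\le c$ or $\lambda\cdot v<c$, with $\lambda\in\mathbb Z^{\mathcal X}$ and $c\in\mathbb R$. Thus $x\ge2$ is written $-x\le-2$. A *guard* is built from atoms and $\mathtt{true}$ by conjunction and disjunction.

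**Definition 1 (CPTG syntax).** A CPTG $\mathsf P$ consists of:

- a finite set $L$ of locations, one of which is initial and some of which are marked *joint*;
- a finite set $\mathcal X$ of variables and rates $\mathit{rate}(l)\in\mathbb Z^{\mathcal X}$ for $l\in L$;
- for each $l$, disjoint finite sets $\mathit{Act}_1(l)$ and $\mathit{Act}_2(l)$ of actions, each of which is *eager*, *timed* or *lazy*;
- a priority $\mathit{pri}(l)\in\{1,2\}$ for each $l$;
- a guard $\mathit{enab}(l,a)$ for each action $a$ of $l$;
- a distribution $\mathit{prob}(l,e)\in\mathit{Dist}(2^{\mathcal X}\times L)$ for each *event* $e$, that is, each action of $l$ and, if $l$ is joint, each pair of eager actions of the two players.

A *clock* is a variable with rate 1 everywhere. The game is *joint-free* if no location is joint.

**Definition 2 (CPTG semantics).** Play starts in the initial location with all variables zero. A *proposal* is a pair $(t,a)$, where $t=-\infty$ if $a$ is eager, $t\in[0,\infty)$ if $a$ is timed, and $t=+\infty$ if $a$ is lazy. Its *duration* $d(t)$ is $t$ if $t$ is finite and $0$ otherwise. It is *legal* in state $(l,v)$ if $v+d(t)\,\mathit{rate}(l)$ satisfies $\mathit{enab}(l,a)$.

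In each round, the players simultaneously make legal proposals. A proposal *beats* the other one if its time is smaller, or if the times are equal and its owner is $\mathit{pri}(l)$. The *move* of the round is the winning proposal, except that two eager proposals in a joint location give the move $(-\infty,(a_1,a_2))$. After the move $(t,e)$, a pair $(X,l')$ is drawn from $\mathit{prob}(l,e)$, and the next state is $(l',(v+d(t)\,\mathit{rate}(l))[X{:=}0])$.

The *$N$-digital semantics* allows only finite times that are multiples of $1/N$.

Eager actions model urgency, and lazy actions model passing. Joint locations capture finite concurrent stochastic games. We make the following assumption throughout.

**Assumption 1.** (a) In every location, each player has an eager or lazy action with guard $\mathtt{true}$. (b) The guard of every timed action has a conjunct $x\le c$ or $x<c$ for some clock $x$.

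Part (b) says that delays are bounded, as in [15]. Part (a) can be met by adding an eager action with which a player resigns. A TPTG is then a joint-free CPTG in which invariants are added to guards and the player who does not own a location can only pass. In the arenas of [9], the maximiser has priority, and passing is guarded by the condition that no action of the player is available.

**Paths and strategies.** A *path* is a sequence

$$\pi=l_0\xrightarrow{t_0,e_0,X_0}l_1\xrightarrow{t_1,e_1,X_1}\cdots$$

of moves and their possible outcomes, starting in the initial location. A finite path is a *history*, and it determines a current state. We ignore guards in this definition, so the set of paths does not depend on the guard constants.

A strategy maps each history to a countably supported distribution over legal proposals. A profile therefore reaches only countably many histories, and values and equilibria are defined as in Section 2.

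**Definition 3 (Shifted game).** For $\delta\in\mathbb R$, the game $\mathsf P_\delta$ is obtained by replacing every constant $c$ by $c+\delta$ in the guards of player 1 and by $c-\delta$ in the guards of player 2.

Increasing $\delta$ gives player 1 more strategies and player 2 fewer. All values are therefore non-decreasing in $\delta$.

**Properties.** The *trace* of a path is obtained by erasing the times $t_k$. Its *occupation vectors* $o_n(\pi)\in\mathbb R^L$ are given by

$$o_n(\pi)(l)=\sum_{k<n,\ l_k=l}d(t_k).$$

For paths with the same trace, let $\mathit{dist}(\pi,\pi')=\sup_n\|o_n(\pi)-o_n(\pi')\|_1$. An objective $f$ is *$W$-Lipschitz* if $f(\pi)\le f(\pi')+W\,\mathit{dist}(\pi,\pi')$ whenever this distance is finite.

Any objective that depends only on the trace is $0$-Lipschitz. An example is the indicator $\mathit{reach}_F$ of visiting a set $F\subseteq L$.

Given integer prices $r_L$ and $r_{\mathit{Act}}$, the $k$th move costs $r_L(l_k)\,d(t_k)+r_{\mathit{Act}}(l_k,e_k)$. For non-negative prices, let $\mathit{rew}_F$ be the total price before the first visit to $F$, or along the whole path if there is none, as in [15]. For prices of either sign, let $\mathit{rew}^\infty_F$ be the total price before the first visit to $F$, or $+\infty$ if there is none. Both are $W$-Lipschitz with $W=\max_l|r_L(l)|$.

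**Definition 4.** The pair $(\mathsf P,f)$ is *admissible* in each of the following cases.

- (A) $f$ is bounded and Lipschitz.
- (B) $f=\mathit{rew}_F$, with non-negative prices.
- (C) $f=\mathit{rew}^\infty_F$, with prices of either sign, and $\mathsf P$ is joint-free and has only point distributions. In this case only deterministic strategies are allowed.

Case (C) includes weighted timed games with bounded delays. The next result is proved in Appendix A.

**Proposition 3.** *If $(\mathsf P,f)$ is admissible, the $N$-digital semantics of $\mathsf P_\delta$ has a value $D_N(\delta)\in[-\infty,\infty]$. If $\mathsf P$ is joint-free, each player can approach this value with deterministic strategies.*

We write $\underline V(\delta)$ and $\overline V(\delta)$ for the dense-time values of $\mathsf P_\delta$. They can differ from the digital value even for closed, diagonal-free TPTGs.

**Example 1.** In location $l_0$, player 1 waits at most one time unit, resets clock $y$ and moves to $l_1$. Clock $x$ is not reset. Location $l_1$ belongs to player 2 and has invariant $x\le1\wedge y\le0$. It has actions with guards $x\le0$ and $x\ge1$ that lead to a sink, and an unguarded action that leads to the target.

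By waiting $1/2$, player 1 reaches the target surely. With integer delays, player 2 can always move to the sink. So the dense-time value is 1 and the digital value is 0, contrary to [15, Theorem 1]. Putting price 1 on the unguarded action, and making both final locations targets, contradicts [15, Theorem 2] in the same way. Rounding preserves the legality of each path, but it can give the opponent moves that were not available before.

## 4 Correctness of the Digital Clocks Semantics

We fix an admissible pair $(\mathsf P,f)$, where $f$ is $W$-Lipschitz. Let $\Lambda\ge1$ be an upper bound, over all atoms, on $\sum_x|\lambda_x|\max_l|\mathit{rate}(l)(x)|$. Define

$$\kappa=\Lambda|L|,\qquad\omega=W|L|,\qquad h=\kappa/N .$$

When clocks and stopwatches are compared with constants, we can take $\Lambda=1$.

We first show how player 1 can use a digital strategy in dense time. For a location $l$ and $u\ge0$, let

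$$[u]_l=\begin{cases}\lfloor Nu\rfloor/N&\text{if }\mathit{pri}(l)=1,\\ \lceil Nu\rceil/N&\text{if }\mathit{pri}(l)=2.\end{cases}$$

Suppose that a history $\pi$ ends in $l$ and has spent total time $u$ in $l$. For $s\ge0$ and $k\in\frac1N\mathbb N$, define

$$\psi_\pi(s)=[u+s]_l-[u]_l,\qquad\varphi_\pi(k)=\max\{[u]_l+k-u,\ 0\}.$$

Thus $\psi_\pi$ turns a real delay into a digital one, and $\varphi_\pi$ does the reverse. Both maps fix $\pm\infty$, and they act on a proposal by changing its time.

**Lemma 1.** *We have $\psi_\pi(\varphi_\pi(k))=k$. Furthermore, the proposal $(\varphi_\pi(k),a)$ of player 1 beats $(s,b)$ if and only if $(k,a)$ beats $(\psi_\pi(s),b)$.*

*Proof.* For finite $k$, we have $u+\varphi_\pi(k)=[u]_l+k$, except possibly when $\mathit{pri}(l)=1$ and $k=0$, in which case $\varphi_\pi(k)=0$. This gives the first claim.

The second claim is immediate if either time is infinite, so let both be finite. Note that $[u]_l+k$ is a multiple of $1/N$. If $\mathit{pri}(l)=1$, then

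$$\varphi_\pi(k)\le s\iff[u]_l+k\le u+s\iff[u]_l+k\le[u+s]_l\iff k\le\psi_\pi(s),$$

because $[\cdot]_l$ rounds down. If $\mathit{pri}(l)=2$, then

$$\varphi_\pi(k)<s\iff[u]_l+k<u+s\iff[u]_l+k<[u+s]_l\iff k<\psi_\pi(s),$$

because $[\cdot]_l$ rounds up. ∎

The *digitisation* $[\pi]$ of a path $\pi$ replaces each time $t_n$ by $\psi_{\pi^{(n)}}(t_n)$, where $\pi^{(n)}$ is the prefix with $n$ moves. It has the same trace as $\pi$.

**Lemma 2.** *Every path satisfies $\mathit{dist}(\pi,[\pi])\le|L|/N$. Furthermore, let $v$ be the valuation at which a proposal with time $t$ is checked after a history $\pi$, and $v'$ the valuation at which one with time $\psi_\pi(t)$ is checked after $[\pi]$. Then $|\lambda\cdot v-\lambda\cdot v'|\le h$ for every atom.*

*Proof.* The digitised delays in each location form a telescoping sum, so

$$o_n([\pi])(l)=[\,o_n(\pi)(l)\,]_l .$$

Let $E_n(l)=o_n([\pi])(l)-o_n(\pi)(l)$. For fixed $l$, these errors all lie in $(-1/N,0]$ or all lie in $[0,1/N)$. This proves the first claim, and also shows that $|E_n(l)-E_m(l)|\le1/N$ for all $m,n$.

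For the second claim, regard the proposed delay as one more step, so that there are $n$ steps in all. Let $m$ be the number of steps up to and including the last reset of $x$, or $0$ if there is none. Then

$$v'(x)-v(x)=\sum_{l\in L}\mathit{rate}(l)(x)\,\big(E_n(l)-E_m(l)\big).$$

This has absolute value at most $|L|\max_l|\mathit{rate}(l)(x)|/N$. Multiplying by $|\lambda_x|$ and summing over $x$ gives the result. ∎

The *lift* of a digital strategy $\sigma_1'$ is the dense-time strategy $\sigma_1$ that, after $\pi$, draws a proposal from $\sigma_1'([\pi])$ and applies $\varphi_\pi$ to it.

**Proposition 4.** *Let $\sigma_1'$ be an $N$-digital strategy in $\mathsf P_{\delta-h}$. Its lift $\sigma_1$ is a strategy in $\mathsf P_\delta$. For every strategy $\sigma_2$ in $\mathsf P_\delta$, there is an $N$-digital strategy $\sigma_2'$ in $\mathsf P_{\delta-h}$ such that $\mathit{Prob}^{\sigma_1',\sigma_2'}$ is the image of $\mathit{Prob}^{\sigma_1,\sigma_2}$ under digitisation.*

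*Proof.* We first check legality, using Lemmas 1 and 2. An atom of player 1 that holds for a digital proposal with constant $c+\delta-h$ holds for the lifted proposal with constant $c+\delta$. An atom of player 2 that holds for a real proposal with constant $c-\delta$ holds for its image under $\psi_\pi$ with constant $c-\delta+h$. Guards contain no negations. So lifted proposals of player 1 are legal in $\mathsf P_\delta$, and digitised proposals of player 2 are legal in $\mathsf P_{\delta-h}$.

For a digital history $\rho$ with $n$ moves, let $A_\rho$ be the event $[\pi^{(n)}]=\rho$ under $(\sigma_1,\sigma_2)$. If $A_\rho$ has positive probability, let $\sigma_2'(\rho)$ be the distribution of player 2's next digitised proposal, conditional on $A_\rho$. Otherwise, let $\sigma_2'(\rho)$ choose an unguarded action.

Given a real history $\pi$ with $[\pi]=\rho$, the two digitised proposals are independent, and by Lemma 1 the first has distribution $\sigma_1'(\rho)$. This distribution is the same for all such $\pi$. Hence, conditional on $A_\rho$, the pair of digitised proposals has distribution $\sigma_1'(\rho)\times\sigma_2'(\rho)$.

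By Lemma 1 again, the digitisation of the real move is the move produced by the digitised proposals. The distribution of the reset and the next location depends only on the location and the event. Induction on $n$ now shows that the two measures agree on all cylinders, and so they are equal. ∎

We can now state the bounds.

**Theorem 1.** *If $\mathsf P$ satisfies Assumption 1 and $(\mathsf P,f)$ is admissible, then for all $\delta\in\mathbb R$ and $N\ge1$:*

$$D_N(\delta-\kappa/N)-\omega/N\;\le\;\underline V(\delta)\;\le\;\overline V(\delta)\;\le\;D_N(\delta+\kappa/N)+\omega/N .$$

*The outer bounds are approached by lifts of digital strategies. These can be taken deterministic if $\mathsf P$ is joint-free.*

*Proof.* By Lemma 2, $f(\pi)\ge f([\pi])-\omega/N$ for every path. With the notation of Proposition 4, it follows that

$$\mathbb E^{\sigma_1,\sigma_2}(f)\ge\mathbb E^{\sigma_1',\sigma_2'}(f)-\omega/N .$$

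So the lift guarantees what $\sigma_1'$ guarantees, less $\omega/N$. The lift of a deterministic strategy is deterministic. In case (C) the profile has a single path, so $\sigma_2'$ is deterministic too. Taking the supremum over $\sigma_1'$ and using Proposition 3 gives the first inequality.

The second inequality always holds. The third follows by exchanging the players in the construction, which also exchanges $\delta-h$ with $\delta+h$. ∎

**Theorem 2.** *Suppose that $\mathsf P$ satisfies Assumption 1 and $(\mathsf P,f)$ is admissible.*

*(a) If $\delta<\delta'$, then $\overline V(\delta)\le\underline V(\delta')$. Hence $\underline V$ and $\overline V$ have the same one-sided limits $V(\delta-)$ and $V(\delta+)$. For every $\delta$, we have $\lim_N D_N(\delta\pm2\kappa/N)=V(\delta\pm)$.*

*(b) Call $\delta$ regular if $V(\delta-)=V(\delta+)$. All but countably many $\delta$ are regular. If $\delta$ is regular, then $\mathsf P_\delta$ is determined, and $D_N(\delta_N)$ converges to its value whenever $\delta_N\to\delta$.*

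*(c) Give each of the $m$ occurrences of atoms in $\mathsf P$ its own constant. For Lebesgue-almost every vector of constants in $\mathbb R^m$, the shift $0$ is regular.*

*(d) Let $\alpha<\beta$, with $\overline V(\alpha)$ and $\underline V(\beta)$ finite, and let $B=\underline V(\beta)-\overline V(\alpha)$. If $N\ge4\omega/\varepsilon$, the set of $\delta\in[\alpha,\beta]$ at which the outer bounds of Theorem 1 are not within $\varepsilon$ of each other has measure at most $(6+4B/\varepsilon)\,\kappa/N$.*

*Proof.* Theorem 1 can be rewritten as

$$\overline V(\gamma-h)-\omega/N\;\le\;D_N(\gamma)\;\le\;\underline V(\gamma+h)+\omega/N\qquad\text{for all }\gamma.\tag{1}$$

(a) Take $\gamma=(\delta+\delta')/2$. For large $N$, monotonicity and (1) give $\overline V(\delta)\le\underline V(\delta')+2\omega/N$, and we let $N\to\infty$. The limits follow from (1) with $\gamma=\delta\pm2h$.

(b) A monotone function into $[-\infty,\infty]$ has countably many jumps. Since $V(\delta-)\le\underline V(\delta)\le\overline V(\delta)\le V(\delta+)$, the game is determined at a regular $\delta$. Convergence follows from (1) with $\gamma=\delta_N$.

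(c) Use as coordinates the constants of player 1 and the negated constants of player 2. The lower value is then non-decreasing in each coordinate, and shifting by $\delta$ adds $\delta(1,\dots,1)$. Hence $0$ is regular exactly at the continuity points of the lower value. The set of discontinuity points is Borel. By (b), it meets each line in direction $(1,\dots,1)$ in a countable set, so it is null by Fubini's theorem.

(d) Let $a=\alpha+2h$ and $b=\beta-2h$. We may assume that $a\le b$. Put $g(\delta)=D_N(\delta+h)-D_N(\delta-h)\ge0$. By monotonicity and (1),

$$\int_a^b g=\int_{b-h}^{b+h}D_N-\int_{a-h}^{a+h}D_N\le2h\,\big(D_N(b+h)-D_N(a-h)\big)\le2h\,(B+\varepsilon/2).$$

The bounds differ by $g(\delta)+2\omega/N$, which exceeds $\varepsilon$ only if $g(\delta)>\varepsilon/2$. By Markov's inequality, this happens on a subset of $[a,b]$ of measure at most $h(2+4B/\varepsilon)$. The two end intervals add $4h$. ∎

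For joint-free games, the strategies given by Theorem 1 are deterministic. So at regular shifts these games are also determined when randomisation is forbidden, as it is in [9].

**Corollary 1.** *Let $\mathsf P$ satisfy Assumption 1 and have rational probabilities, non-negative rates, and atoms that each mention one variable. Let $f$ be $\mathit{reach}_F$, or as in (B) with $\mathsf P$ joint-free, or as in (C). There is an algorithm that takes $\varepsilon>0$ and arbitrarily precise rational approximations of the guard constants, with the following properties. If it halts, it returns an interval of length at most $\varepsilon$ containing $\underline V(0)$ and $\overline V(0)$. It halts whenever $0$ is regular and the value is finite.*

*Proof.* Let the integer $K$ bound the absolute values of the constants of a digital game. Its variables are multiples of $1/N$ and decrease only when reset, and no guard distinguishes between values above $K$. So it reduces to a game with at most $|L|(NK+2)^{|\mathcal X|}$ states. For rational constants, the value of this game can be computed to any precision by [2], [8] and [6], respectively.

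For $N=1,2,\dots$, replace the constants by rationals within $1/N$. Solve the digital games at shifts $\pm(h+1/N)$, rounding outwards by at most $1/N$, and widen the resulting interval by $\omega/N$ at each end. Stop when its length is at most $\varepsilon$.

By monotonicity in each constant, the two digital values lie in $[D_N(-h-2/N),D_N(-h)]$ and $[D_N(h),D_N(h+2/N)]$. Correctness follows from Theorem 1 and termination from Theorem 2(b). ∎

Theorem 2(d) says how fine the clocks must be. If $\delta$ is uniformly distributed in $[\alpha,\beta]$, the bounds of Theorem 1 are within $\varepsilon$ with probability at least $1-\eta$ once

$$N\ge\max\Big\{\frac{4\omega}{\varepsilon},\ \frac{\kappa\,(6+4B/\varepsilon)}{\eta\,(\beta-\alpha)}\Big\}.$$

For a fixed number of variables, the number of states is then polynomial in $|L|$, $K$, $\Lambda$, $W$, $B$, $1/\varepsilon$, $1/\eta$ and $1/(\beta-\alpha)$. For reachability probabilities, $W=0$ and $B\le1$.

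We next give a syntactic class in which determinacy has no exceptions.

**Theorem 3.** *Let $\mathsf P$ be joint-free and satisfy Assumption 1. Suppose that all atoms of player 1 are strict and all atoms of player 2 are non-strict. For $f=\mathit{reach}_F$, and for $f=\mathit{rew}_F$ with non-negative prices, $\mathsf P$ is determined, its value is $\lim_N D_N(-2\kappa/N)$, and player 2 has a deterministic optimal strategy.*

*Proof.* By Theorem 2(a), the limit is $V(0-)$, which is at most $\underline V(0)$. It suffices to find a deterministic strategy $\sigma$ of player 2 that guarantees $V(0-)$, and we may assume that this number is finite.

By Theorem 1 and (1), player 2 has a deterministic strategy $\sigma_m$ in $\mathsf P_{-1/m}$ that guarantees $V(0-)+1/m$. Fix a non-principal ultrafilter on the positive integers. Limits and "almost all $m$" refer to this ultrafilter.

We define $\sigma$ by induction. To each history $\pi$ consistent with $\sigma$ we attach, for almost all $m$, a history $\pi_m$ with the same trace, whose delays converge to those of $\pi$. The initial history is attached to itself.

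Given the histories $\pi_m$, write $\sigma_m(\pi_m)=(t_m,b)$, where $b$ is the same for almost all $m$. Let $t=\lim t_m$, which is finite for timed $b$ by Assumption 1(b). Put $\sigma(\pi)=(t,b)$. This is legal in $\mathsf P$ because the atoms of player 2 are non-strict.

For a legal proposal $(s,a)$ of player 1 at $\pi$, let $s_m=t_m$ if $s=t$, and $s_m=s$ otherwise. For almost all $m$, the proposal $(s_m,a)$ is legal at $\pi_m$ in $\mathsf P_{-1/m}$, because the atoms of player 1 are strict. For almost all $m$, it also beats $(t_m,b)$ exactly when $(s,a)$ beats $(t,b)$. When $\pi$ is extended by the move $(t,b)$ or $(s,a)$, extend $\pi_m$ by $(t_m,b)$ or $(s_m,a)$, respectively, with the same outcome.

Let $f_n$ be the part of $f$ obtained in the first $n$ moves. For a fixed trace it is continuous in the delays, and $f_n\uparrow f$. Fix a deterministic strategy $\tau$ of player 1. The profile $(\tau,\sigma)$ reaches finitely many histories of length at most $n$, and these have distinct traces. So, for almost all $m$, there is a strategy $\tau_m$ in $\mathsf P_{-1/m}$ that proposes $(s_m,a)$ at $\pi_m$ whenever $\tau$ proposes $(s,a)$ at such a history $\pi$. Under $(\tau_m,\sigma_m)$, each $\pi_m$ has the probability that $\pi$ has under $(\tau,\sigma)$. Hence

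$$\mathbb E^{\tau,\sigma}(f_n)=\lim_m\mathbb E^{\tau_m,\sigma_m}(f_n)\le V(0-).$$

Monotone convergence gives the same bound for $f$. A randomised strategy is a mixture of deterministic ones, so the bound holds for every $\tau$. ∎

## 5 Equilibria

We now let each player $i$ maximise its own objective $f_i$, and write $j$ for the other player. An equilibrium of a digital game does not directly help, since a player may gain by moving between two ticks.

**Theorem 4.** *Let $\mathsf P$ be a joint-free two-player CPTG satisfying Assumption 1, in which each player has an unguarded lazy action in every location. Let $f_1$ and $f_2$ be bounded and Lipschitz. For all but countably many $\delta$, the game $\mathsf P_\delta$ has a deterministic $\varepsilon$-Nash equilibrium for every $\varepsilon>0$. The same holds for almost every vector of guard constants.*

The difficulty arises when both players become able to profit from moving just after the same instant, so that each wants to pre-empt the other. We show that this happens for only countably many $\delta$. For every other $\delta$, we then restrict each round to finitely many proposals.

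Let $|f_i|\le M$, and let $W$ be a common Lipschitz constant. A history is *rational* if its delays are rational. A strategy is *rational* if it is deterministic and proposes rational or infinite times at rational histories. Write $\mathbb E_\pi$ for expectation when play continues from $\pi$. In $\mathsf P_\delta$, define

$$w_i^\delta(\pi)=\sup_{\sigma_i\text{ rational}}\ \inf_{\sigma_j}\ \mathbb E^\sigma_\pi(f_i),\qquad m_i^\delta(\pi)=\inf_{\sigma_j\text{ deterministic}}\ \sup_{\sigma_i}\ \mathbb E^\sigma_\pi(f_i).$$

The first is what player $i$ can secure, and the second is what it can be held to. For a proposal $p$, let $w_i^\delta(\pi,p)$ and $m_i^\delta(\pi,p)$ be the expected values of these quantities after $p$ is executed at $\pi$.

**Lemma 3.** *Let $\pi'$ be a rational history that differs from $\pi$ only in its last delay, by at most $\eta$. If $\delta'>\delta+\Lambda\eta$, then $w_1^{\delta'}(\pi')\ge m_1^\delta(\pi)-W\eta$.*

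*Proof.* Proposition 3 and the proof of Theorem 1 apply unchanged to the game continuing from $\pi'$, with occupation times counted from $\pi'$ onwards. Lifts of deterministic digital strategies are rational. The argument for Theorem 2(a) therefore gives $w_1^{\delta'}(\pi')\ge m_1^{\delta+\Lambda\eta}(\pi')$.

Now append the same moves to $\pi$ and $\pi'$. The left-hand side of each atom differs by at most $\Lambda\eta$, and the payoff by at most $W\eta$. So player 2 can copy any strategy for $\pi'$ in $\mathsf P_{\delta+\Lambda\eta}$ to $\pi$ in $\mathsf P_\delta$, and every reply of player 1 can be copied back. Hence $m_1^\delta(\pi)\le m_1^{\delta+\Lambda\eta}(\pi')+W\eta$. ∎

For a rational history $\pi$ and $q\in\mathbb Q$, let

$$T_i^\delta(\pi,q)=\inf\{\,t\mid(t,a)\text{ is a legal timed proposal of }i\text{ with }m_i^\delta(\pi,(t,a))>q\,\},$$

where $\inf\emptyset=\infty$. A rational time $t$ is *$q$-safe* for $i$ at $\pi$ if some legal timed proposal $(t,a)$ has $w_i^\delta(\pi,(t,a))>q$.

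For rational $\varepsilon>0$, the tuple $(i,\pi,q,\varepsilon)$ is *critical* at $\delta$ if $T_i^\delta(\pi,q)$ is finite and no time $t\le T_i^\delta(\pi,q)$ is $(q-\varepsilon)$-safe.

**Lemma 4.** *For all $\delta$ outside a countable set, every critical tuple $(i,\pi,q,\varepsilon)$ has the following properties, where $T=T_i^\delta(\pi,q)$.*

*(a) $T$ is irrational.*

*(b) $T$ is a limit of $(q-\varepsilon)$-safe times.*

*(c) If $(j,\pi,q',\varepsilon)$ is also critical, then $T_j^\delta(\pi,q')\ne T$.*

*Proof.* There are countably many choices of $\pi,q,q',\varepsilon$, so we fix them. By symmetry, take $i=1$, and write $T^\delta=T_1^\delta(\pi,q)$. This is non-increasing in $\delta$. We claim:

(∗) If $\delta<\delta'$ and $T^\delta<\infty$, then every rational $t'\ge0$ sufficiently close to $T^\delta$ is $(q-\varepsilon)$-safe in $\mathsf P_{\delta'}$.

To see this, choose $\eta>0$ with $\Lambda\eta<\delta'-\delta$ and $W\eta<\varepsilon$. Choose a proposal $(t,a)$ as in the definition of $T^\delta$, with $t\le T^\delta+\eta/2$. If $|t'-T^\delta|\le\eta/2$, then $|t'-t|\le\eta$. So $(t',a)$ is legal in $\mathsf P_{\delta'}$, and Lemma 3 gives $w_1^{\delta'}(\pi,(t',a))>q-\varepsilon$.

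Suppose that the tuple is critical at $\delta'$, and let $\delta<\delta'$. If $T^\delta$ is finite, (∗) provides a time $t'\le T^\delta$ that is safe in $\mathsf P_{\delta'}$, and criticality forces $T^{\delta'}<t'$. Thus $T^{\delta'}<T^\delta$, which also holds when $T^\delta=\infty$.

So $T^\delta$ is strictly decreasing on the set of shifts at which the tuple is critical. It takes a rational value at only countably many of them, which gives (a).

In the same way, $T_2^\delta(\pi,q')$ is strictly increasing on the set where its tuple is critical. The two functions therefore agree at no more than one shift where both tuples are critical, which gives (c).

Finally, exclude the countably many discontinuities of $\delta\mapsto T^\delta$. At any remaining $\delta'$, applying (∗) with $\delta\uparrow\delta'$ gives (b). ∎

*Proof of Theorem 4.* Fix $\delta$ as in Lemma 4 and a rational $\varepsilon>0$, and omit $\delta$ from the notation. For each rational history $\rho$, fix a rational strategy $g_{i,\rho}$ that guarantees $w_i(\rho)-\varepsilon$ from $\rho$. Let $Q=\varepsilon\mathbb Z\cap[-M-\varepsilon,M]$.

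*Menus.* At each rational history $\pi$, give player $i$ a finite menu consisting of:

1. all its legal eager and lazy proposals;
2. the proposals $g_{i,\rho}(\pi)$ for all prefixes $\rho$ of $\pi$, including $\pi$;
3. for each $q\in Q$ with $T=T_i(\pi,q)$ finite, a legal timed proposal $p_{i,q}$ with rational time and $w_i(\pi,p_{i,q})>q-\varepsilon$.

In item 3, if $(i,\pi,q,\varepsilon)$ is not critical, choose the time of $p_{i,q}$ to be at most $T$. Make these choices first, for both players.

Now take the finite set consisting of all finite times chosen so far at $\pi$ and all the critical values $T$. Let $\eta>0$ be smaller than the distance between any two of its distinct elements. For a critical tuple, choose the time of $p_{i,q}$ in $(T,T+\eta)$, using Lemma 4(b). By Lemma 4(a) and (c), the interval $[T,T+\eta]$ contains no time from the opponent's menu.

The menus have the following property.

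(∗∗) For each legal timed proposal $p$ of player $i$ at $\pi$, there is a proposal $p^*$ in its menu with $w_i(\pi,p^*)\ge m_i(\pi,p)-2\varepsilon$ that beats every proposal in the opponent's menu that $p$ beats.

Indeed, let $q$ be the largest element of $Q$ strictly below $m_i(\pi,p)$, and take $p^*=p_{i,q}$. The inequality holds because $q\ge m_i(\pi,p)-\varepsilon$. The time of $p$ is at least $T=T_i(\pi,q)$. So either $p^*$ is no later than $p$, or the tuple is critical and both times lie in $[T,T+\eta]$, where the opponent has no proposal.

*The equilibrium.* Let $\Gamma$ be the game in which both players are restricted to their menus. All its histories are rational. By Lemma 5 in Appendix A, it is a finitely branching turn-based game. It therefore has a deterministic $\varepsilon$-Nash equilibrium $\gamma$, by Proposition 2.

Define $\sigma$ to follow $\gamma$ as long as every executed move has come from its owner's menu. If player $i$ is the first to execute another move, producing the history $\rho$, then player $j$ switches to a deterministic strategy that holds $i$ to at most $m_i(\rho)+\varepsilon$. Elsewhere $\sigma$ is an arbitrary deterministic profile. Clearly $\mathbb E^\sigma(f_i)=\mathbb E^\gamma(f_i)$.

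*Deviations.* It suffices to consider a deterministic deviation $\tau$ by player $i$. We define a strategy $\tau^*$ in $\Gamma$. At a history $\pi$ of $\Gamma$ reached by $(\tau,\sigma_j)$, there are three cases.

- If $\tau(\pi)$ is in the menu, then $\tau^*$ makes the same proposal.
- If $\tau(\pi)$ is not in the menu and loses to $\gamma_j(\pi)$, then $\tau^*$ proposes the unguarded lazy action. Since $\tau(\pi)$ is timed, this also loses.
- If $p=\tau(\pi)$ is not in the menu and wins, then $\tau^*$ proposes $p^*$, which also wins by (∗∗). From each resulting history $\rho$ it follows $g_{i,\rho}$, as item 2 permits.

The two plays coincide until the third case occurs. Conditional on its occurring at $\pi$, the strategy $\tau$ earns at most $m_i(\pi,p)+\varepsilon$, while $\tau^*$ earns at least $w_i(\pi,p^*)-\varepsilon\ge m_i(\pi,p)-3\varepsilon$. Therefore

$$\mathbb E^{\tau,\sigma_j}(f_i)\le\mathbb E^{\tau^*,\gamma_j}(f_i)+4\varepsilon\le\mathbb E^\sigma(f_i)+5\varepsilon .$$

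Since $\varepsilon$ was an arbitrary positive rational, the first claim follows.

For the second claim, use the coordinates from the proof of Theorem 2(c). Each $T_i(\pi,q)$, and the indicator that a given rational time is safe, is monotone in these coordinates. As in that proof, these functions are continuous almost everywhere and hence Lebesgue measurable. The set of constants at which the conclusions of Lemma 4 fail is defined from them by countably many conditions, so it is measurable. It meets every line in direction $(1,\dots,1)$ in a countable set, and so it is null. ∎

## 6 Case Studies

We analyse two small contention protocols by hand. The first shows that exceptional constants cannot be avoided in Theorems 2 and 4. The second shows that Theorem 4 does not extend to three players.

**Contention for a channel.** Two stations compete for a channel. Each may pass, or claim the channel under the guard $0<x\le1$. Let $f=1$ if the claim of player 1 is executed, and $f=0$ otherwise.

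Against any fixed strategy, the opponent wins with probability close to 1 by claiming early enough. So $\underline V(0)=0$ and $\overline V(0)=1$. With objectives $f$ and $1-f$, there is no $\varepsilon$-Nash equilibrium for $\varepsilon<1/2$.

For $\delta>0$, only player 1 can claim at time 0, and the value is 1. For $\delta<0$, the value is 0. Thus $0$ is the only shift that is not regular.

**Contention with a monitor.** Definition 2 extends to three players by executing the earliest proposal and breaking ties with a priority order.

There is one clock $x$, which is never reset, and every player may always pass. Initially, each player $i\in\{1,2\}$ may claim the channel under the guard $x\le c_i$. If nobody claims, play moves to a sink. After a claim, play moves to a location in which player 3 has an eager veto with guard $x\le c_3$, and then to the sink.

Player 3 receives 1 if it vetoes. The player whose claim was executed receives $-1$ if it is vetoed and $1$ if it is not. All other payoffs are 0.

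**Proposition 5.** *Whenever $0<c_3<\min\{c_1,c_2\}$, this game has no $\varepsilon$-Nash equilibrium for $\varepsilon<1/10$, even in randomised strategies.*

*Proof.* Consider an $\varepsilon$-Nash equilibrium, and call a time *early* if it is at most $c_3$. Let $A_i$ be the probability that an early claim of $i$ is executed and vetoed, and $B_i$ the probability that one is executed and not vetoed.

Player 3 gains $B_1+B_2$ by vetoing whenever possible, so $B_1+B_2\le\varepsilon$. Player $i$ gains $A_i-B_i$ by passing instead of making early proposals, so $A_i\le B_i+\varepsilon$. An early claim is therefore executed with probability at most $4\varepsilon$. In particular, each station makes an early proposal with probability at most $4\varepsilon$.

By claiming just after $c_3$, either station can thus earn at least $1-4\varepsilon$, up to an arbitrarily small loss. So each earns at least $1-5\varepsilon$ in the equilibrium. Their payoffs sum to at most 1, and hence $\varepsilon\ge1/10$. ∎

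## 7 Conclusions

We have shown that digital clocks give bounds for concurrent probabilistic timed games with bounded delays, once the guards are moved by a fixed number of ticks. The error is independent of the length of play, even with prices and stopwatches. For almost all guard constants the bounds meet in the limit, so the game is determined. Without joint moves, and when passing is allowed, almost all two-player games with bounded Lipschitz objectives also have approximate Nash equilibria.

The results have limits. They do not give a procedure for deciding whether a given shift is regular. Ties between timed proposals are resolved by priority, and joint moves are confined to eager actions. Theorem 4 proves existence only, so computing equilibria with optimal social welfare, as is done for finite games in [16], remains open.

## A Proofs from Sections 2 and 3

This appendix contains the standard arguments about discrete games that were used above.

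**Lemma 5.** *Suppose that, at each history, each player of a CPTG is restricted to a finite non-empty set of proposals. The resulting game is equivalent to a finitely branching stochastic game, by a correspondence that preserves deterministic strategies. That game is turn-based if the CPTG is joint-free.*

*Proof.* Group the proposals of each player into *slots* of equal time. Order all slots by time and then by priority, and visit them in this order. The owner of a slot either executes one of its proposals or declines, and may not decline its own last slot. In a joint location, the two eager slots are played simultaneously.

A distribution over proposals corresponds to the conditional probabilities of stopping at successive slots. Corresponding profiles give the same distribution over moves. The executed move determines all choices made in the round, so the nodes of the new game are exactly the pairs of a history and a slot. ∎

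*Proof of Proposition 3.* By Assumption 1, each player has a finite non-empty set of legal digital proposals at every history, so Lemma 5 applies. Case (A) is then Proposition 1.

For (B), let $f_n$ be the part of the price paid in the first $n$ moves. By backward induction, the game with objective $f_n$ has a value $v_n$ and optimal strategies, which can be taken deterministic in the turn-based case. Let $v=\sup_n v_n$. Since $f\ge f_n$, player 1 can guarantee every $v_n$.

The strategies of player 2 that hold the expectation of $f_n$ to at most $v$ form a non-empty closed subset of a product of simplices. These sets decrease with $n$, so by compactness they have a common element. By monotone convergence, it holds $f$ to at most $v$. In the turn-based case, the same argument applies within the compact set of deterministic strategies.

For (C), the set $\{f\le\theta\}$ is open for each real $\theta$. By the Gale–Stewart theorem, either player 2 can force $f\le\theta$ or player 1 can force $f>\theta$. Hence the upper and lower values coincide. ∎

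*Proof of Proposition 2.* We use a known restarting construction (compare [21]). Let $|f_i|\le M$, and let $v_i(z)$ be the value from node $z$ when player $i$ maximises $f_i$ and the opponent minimises it. For a deterministic strategy $g$ of player $i$, let $u_g(z)$ be what it guarantees from $z$.

Define $\gamma_i$ as follows. Start with a deterministic strategy that is $\varepsilon$-optimal from the root. At any node $z$ where the current strategy $g$ has $u_g(z)<v_i(z)-2\varepsilon$, replace it by a deterministic strategy that is $\varepsilon$-optimal from $z$.

From any node $z$ and against any opponent, the guarantee of the current strategy is a submartingale with values in $[-M,M]$, and each replacement adds more than $\varepsilon$ to it. So the expected number of later replacements is at most $2M/\varepsilon$.

Improving the guarantee at later nodes cannot lower the guarantee at $z$. Hence the variant of $\gamma_i$ that makes at most $k$ replacements after $z$ guarantees $v_i(z)-2\varepsilon$. It departs from $\gamma_i$ with probability at most $2M/(\varepsilon k)$. Letting $k\to\infty$ shows that $\gamma_i$ guarantees $v_i(z)-2\varepsilon$ from every node $z$.

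Now let the players follow $(\gamma_1,\gamma_2)$. If player $i$ is the first to depart from this profile, at node $z$, the opponent switches to a deterministic $\varepsilon$-optimal strategy for minimising $f_i$. Player $i$ then earns at most $v_i(z)+\varepsilon$, whereas it earns at least $v_i(z)-2\varepsilon$ by conforming. This is a $3\varepsilon$-Nash equilibrium, and $\varepsilon$ was arbitrary. ∎
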